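\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{A Nonnested Augmented Subspace Method with Gap-Independent Convergence for Eigenvalue Problems with Curved Interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theorem of Dang, Xie, Zhao and Zhou for the nonnested augmented subspace method requires the coarse mesh to resolve the gap around the desired eigenvalue $\lambda$. We remove this requirement by correcting all Ritz pairs in a window around $\lambda$. If the linear solver contracts by a factor $\theta<1$ on the span of the corrected functions, the iteration converges, down to the discretization error, with an explicit factor that contains no eigenvalue gap. It suffices that $\lambda\eta_a^2(V_H)<(1-\theta)/(2+2\theta)$, where $\eta_a(V_H)$ is the approximation constant of the coarse space and the fine space is at least as accurate. The eigenvalue may be interior, multiple or clustered, and the factor is sharp among symmetric eigenvalue problems. For geometrically refined nonnested meshes we also construct a multilevel correction method with shrinking windows. Under a stronger but still gap-independent coarse mesh condition, it computes $\lambda$ to discretization accuracy, and on the finest mesh it corrects only as many functions as there are eigenvalues within a fixed multiple of the a priori error bound of that mesh. The one-vector iteration, in contrast, can be unstable for arbitrarily small $\lambda\eta_a^2(V_H)$.

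\vskip0.3cm {\bf Keywords.} Nonnested augmented subspace method, multilevel correction method, interior eigenvalue, eigenvalue gap, curved interface.

\vskip0.2cm {\bf AMS subject classifications.} 65N25, 65N30, 65N55, 65F15.
\end{abstract}

\section{Introduction}
Large eigenvalue problems for elliptic operators are often solved for eigenpairs that lie well inside the spectrum. One would like to obtain such a pair for the price of a few positive definite boundary value problems, without computing all the lower eigenfunctions on the fine mesh. The multilevel correction method of Lin and Xie \cite{LinXie,Xie} and the augmented subspace methods derived from it \cite{XuXieZhang,XZO} are designed for this purpose. They alternate between a linear problem in a fine space $V_h$ and a small eigenvalue problem in a coarse space $V_H$ enlarged by the current approximation.

Meshes fitted to curved interfaces are usually not nested. Dang, Xie, Zhao and Zhou \cite{DXZZ} extended the method to $V_H\not\subset V_h$; see \cite{HXXZ} for the Kohn--Sham equation. Their main result \cite[Theorem 3.1]{DXZZ} states, under an $L^2$ hypothesis on the input, that
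\begin{equation}\label{old}
\|u-u_h^{(\ell+1)}\|_a\le\frac{\theta+(1+\theta)\omega}{1-\omega}\,\|u-u_h^{(\ell)}\|_a+\frac{1+\theta}{1-\omega}\,\delta(u,V_h).
\end{equation}
Here $\theta$ is the contraction factor of the linear solver, $\delta(u,V_h)$ is the best approximation error, and $\omega$ is an explicit quantity which must be less than one. It satisfies
\begin{equation}\label{omega}
\omega\ge\frac{\lambda}{\sqrt{\lambda_1}}\Big(3+\frac{2}{\lambda_1\delta_\lambda}\Big)\eta_a(V_H),
\end{equation}
where $\eta_a(V_H)$ is the approximation constant of $V_H$ and $\delta_\lambda$ is the distance from $1/\lambda$ to the other reciprocal eigenvalues. For nested spaces and exact linear solves, Dang, Wang, Xie and Zhou \cite[Theorem 3.2]{DWXZ} later obtained the second order factor
\begin{equation}\label{enhanced}
\lambda\sqrt{1+\frac{\eta_a^2(V_H)}{\lambda_1\delta_\lambda^2}}\Big(1+\frac1{\lambda_1\delta_\lambda}\Big)\eta_a^2(V_H).
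\end{equation}
They also treated the block of the first $k$ eigenpairs, and their analysis was carried over to Crouzeix--Raviart elements in \cite{GWXZ}. The package PASE \cite{PASE} applies the method to batches of interior eigenpairs. Two-level methods of other types have recently been analyzed for interior clusters by Liang and Xu \cite{LiangXu} and by Li, Shu, Xu and Zhang \cite{LSXZ}. Their estimates do not depend on the gaps inside the cluster, but they do depend on the gaps at its ends.

In these results an interior eigenvalue or cluster has to be separated from its neighbors on the scale of the \emph{coarsest} mesh. This is restrictive. Relative gaps shrink as one moves up the spectrum, and a slight deformation of a symmetric interface can split a double eigenvalue by an arbitrarily small amount.

Our purpose is to remove this restriction. We change the method of \cite{DXZZ} so that it corrects every Ritz pair whose reciprocal value is within a margin $\Delta\le1/\lambda$ of $1/\lambda$. The margin is a free parameter, and no gap is assumed inside the window or at its ends. The solver must contract by $\theta$ on the span of the corrected functions, as a fixed number of linear multigrid cycles does. We prove the following.
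\begin{enumerate}
\item For every initial space containing $V_H$, the distance from $u$ to the augmented subspace satisfies a recursion like \eqref{old} with the factor
\[
\gamma=\theta+(1+\theta)\frac{\eta_a(V_H)\big(\eta_a(V_H)+\eta_a(V_h)\big)}{\Delta}
\]
(Theorem \ref{main}). For a simple eigenvalue with $\delta_\lambda>\eta_a^2(V_H)$, this covers the one-vector method, with the Ritz pair selected by its index, and improves the factors in \eqref{old} and \eqref{enhanced}.
\item On nonnested meshes with $\eta_a(V_{h_k})\le\beta^{-k}\eta_0$, the window can shrink from level to level, provided $\lambda\eta_0^2$ is below a constant depending only on $\theta$ and $\beta$. The error constants and the number of steps per level then depend on no gap. Nearby eigenvalues affect only the number of linear problems per step, and on the last level they matter only if they are close to $\lambda$ on the scale of the \emph{finest} mesh (Theorem \ref{multi} and Corollary \ref{radii}).
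\item Among symmetric eigenvalue problems, $\gamma$ cannot be decreased. Moreover, for nested spaces the one-vector method is unstable at every simple eigenvalue $\lambda_i$ which lies below the $(i-1)$-th coarse eigenvalue and is not itself a coarse eigenvalue (Section \ref{examples}). Some change of the method is therefore necessary.
\end{enumerate}

To see the size of the gain, suppose that $\lambda_i\approx i^{2/d}$, $\delta_\lambda\approx1/(i\lambda_i)$ and $\eta_a(V_H)\approx N_H^{-1/d}$, where $N_H=\dim V_H$. Then \eqref{old} needs $N_H\gtrsim i^{d+4}$ and \eqref{enhanced} needs $N_H\gtrsim i^{2+2d/3}$. Our estimates need $N_H\gtrsim i^{1+d/2}$ with one vector and $N_H\gtrsim i$ with a window. The last order is already required for $V_H$ to have an $i$-th eigenvalue.

Section \ref{fem} fixes the notation and proves estimates for a window of Ritz pairs. Section \ref{asa} contains the augmented subspace algorithm and its analysis, and Section \ref{mlc} treats the multilevel correction method. Section \ref{examples} gives the examples on sharpness, and Section \ref{concl} concludes.

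\section{Finite element method of the eigenvalue problem}\label{fem}
Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, divided into subdomains by curved interfaces. Let $\mathcal A$ be a bounded, symmetric, uniformly positive definite matrix function which may jump across them. Put $V=H_0^1(\Omega)$ and
\[
a(v,w)=\int_\Omega\mathcal A\nabla v\cdot\nabla w\,dx,\qquad b(v,w)=\int_\Omega vw\,dx,
\]
with norms $\|\cdot\|_a$ and $\|\cdot\|_b$. We seek $(\lambda,u)$ such that
\begin{equation}\label{evp}
a(u,v)=\lambda b(u,v),\qquad\forall v\in V.
\end{equation}
The eigenvalues are $0<\lambda_1\le\lambda_2\le\cdots$, with $a$-orthonormal eigenfunctions $u_j$, and we write $\mu_j=1/\lambda_j$. The solution operator $T:L^2(\Omega)\to V$, defined by $a(Tf,v)=b(f,v)$, is self-adjoint for both inner products, and $Tu_j=\mu_ju_j$. An \emph{invariant subspace} will mean a nonzero finite dimensional subspace spanned by eigenfunctions.

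As in the analysis of \cite{DXZZ}, all finite element spaces are conforming and all integrals, including those that couple two meshes, are exact. Only the Hilbert space structure is used. The results therefore hold also when $V$ is finite dimensional; in that case we put $\mu_j=0$ for $j>\dim V$.

Let $W\subset V$ be finite dimensional. We denote the $a$-orthogonal projection onto $W$ by $\cP_W$, its complement $I-\cP_W$ by $\cQ_W$, and the range of $\cQ_W$ by $W^\perp$. For $W=V_h$ we write $\cP_h$ and $\cQ_h$. For a function $w$ and a subspace $U$, set
\[
\delta(w,W)=\|\cQ_Ww\|_a,\qquad \delta(U,W)=\sup_{w\in U,\ \|w\|_a=1}\delta(w,W),\qquad \eta_a(W)=\sup_{\|f\|_b=1}\|\cQ_WTf\|_a .
\]
The Ritz pairs $(\lambda_{j,W},u_{j,W})$ solve \eqref{evp} with $V$ replaced by $W$. They are $a$-orthonormal and ordered increasingly. Put $\mu_{j,W}=1/\lambda_{j,W}$, and $\mu_{j,W}=0$ for $j>\dim W$.

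The operator $T_W=\cP_WT$ is self-adjoint on $L^2(\Omega)$. It has the eigenpairs $(\mu_{j,W},u_{j,W})$ and vanishes on the $b$-orthogonal complement of $W$. The definition of $T$ gives
\begin{equation}\label{dual}
b\big((T-T_W)f,f\big)=\|\cQ_WTf\|_a^2,\qquad b(e,f)=a(e,\cQ_WTf)\quad\text{for }e\in W^\perp .
\end{equation}
From \eqref{dual} and the min-max principle we obtain the familiar bounds
\begin{equation}\label{weyl}
\mu_j-\eta_a^2(W)\le\mu_{j,W}\le\mu_j,\qquad\|e\|_b\le\eta_a(W)\|e\|_a\quad\text{for }e\in W^\perp .
\end{equation}

Given $J\subset\{1,\dots,\dim W\}$, let $X=\spn\{u_{j,W}:j\in J\}$ and let $\pi$ be the $b$-orthogonal projection onto $X$. It commutes with $T_W$. Given an invariant subspace $U$, put $M=T|_U$ and define
\begin{equation}\label{Z}
Zu=(I-\pi)M^{-1}u=M^{-1}u-\sum_{j\in J}a(u,u_{j,W})\,\lambda_{j,W}u_{j,W},\qquad u\in U.
\end{equation}
The two expressions agree because $b(M^{-1}u,v)=a(u,v)$. The function $Zu$ takes the place of the quantity $\lambda u-\lambda_hu_h$ in \cite{DXZZ}.

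\begin{lemma}\label{identities}
For every $u\in U$,
\begin{align}
ZMu-T_WZu&=(I-\pi)\cQ_Wu,\label{sylv}\\
\cP_Xu&=\cP_W(u-TZu),\label{PX}\\
\delta(u,X)^2&=\delta(u,W)^2+b(T_WZu,Zu).\label{pyth}
\end{align}
\end{lemma}
\begin{proof}
Since $T_WM^{-1}u=\cP_Wu$, applying $T_W$ to the first expression in \eqref{Z} gives \eqref{sylv}, and applying it to the second gives \eqref{PX}. Hence $u-\cP_Xu=\cQ_Wu+T_WZu$. These two terms are $a$-orthogonal, and $\|T_Wf\|_a^2=b(T_Wf,f)$. This proves \eqref{pyth}.
\end{proof}

Equation \eqref{sylv} is an operator form of the identity of Strang and Fix \cite[Lemma 6.4]{StrangFix}, on which \cite{DWXZ} also rests. We treat it as Davis and Kahan \cite{DavisKahan} treat the Sylvester equation in the $\sin\Theta$ theorem.

Let $\Sigma=[\sigma-r,\sigma+r]$ with $r\ge0$, and let $0<\Delta\le\min\Sigma$. We say that \emph{$J$ covers $\Sigma$ with margin $\Delta$} if $J$ contains every $j$ with $\operatorname{dist}(\mu_{j,W},\Sigma)<\Delta$. This is a rule for choosing $J$ and places no restriction on the spectrum.

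\begin{lemma}\label{window}
Suppose that the eigenvalues of $T|_U$ lie in $\Sigma$ and that $J$ covers $\Sigma$ with margin $\Delta$. Then
\begin{align}
\|Zu\|_b&\le\frac{\eta_a(W)}{\Delta}\,\delta(U,W)\|u\|_a,\qquad\forall u\in U,\label{Zbound}\\
\delta(U,X)&\le\sqrt{1+\frac{(\max\Sigma+\Delta)\,\eta_a^2(W)}{\Delta^2}}\ \delta(U,W).\label{extract}
\end{align}
\end{lemma}
\begin{proof}
Let $\|\cdot\|$ be the operator norm from $(U,\|\cdot\|_a)$ to $L^2(\Omega)$, and put $\epsilon=\eta_a(W)\delta(U,W)$. On the range of $I-\pi$, the spectrum of $T_W$ consists of the $\mu_{j,W}$ with $j\notin J$ and possibly $0$. All these points are at distance at least $r+\Delta$ from $\sigma$. By \eqref{sylv} and \eqref{weyl},
\[
(r+\Delta)\|Z\|\le\|(T_W-\sigma)Z\|=\|Z(M-\sigma)-(I-\pi)\cQ_W\|\le r\|Z\|+\epsilon .
\]
Thus $\|Z\|\le\epsilon/\Delta$, which is \eqref{Zbound}, and $\|(T_W-\sigma)Z\|\le(r+\Delta)\epsilon/\Delta$. For $\|u\|_a=1$ it follows that $b(T_WZu,Zu)\le(\sigma+r+\Delta)\epsilon^2/\Delta^2$. Now \eqref{pyth} gives \eqref{extract}.
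\end{proof}

\section{Augmented subspace algorithm}\label{asa}
Let $V_H$ and $V_h$ be a coarse and a fine finite element space, with no inclusion assumed. We abbreviate $\eta_H=\eta_a(V_H)$ and $\eta_h=\eta_a(V_h)$. The iteration uses a base space $Y\supset V_H$. In this section one may take $Y=V_H$; larger base spaces are needed in Section \ref{mlc}.

\begin{algorithm}[Augmented subspace step for a set of Ritz pairs]\label{alg1}
The input is a finite dimensional space $W\supset Y$ and an index set $J$.
\begin{enumerate}
\item For $j\in J$, let $\widehat u_j\in V_h$ be the solution of
\begin{equation}\label{bvp}
a(\widehat u_j,v_h)=\lambda_{j,W}\,b(u_{j,W},v_h),\qquad\forall v_h\in V_h.
\end{equation}
Compute approximations $\widetilde u_j\in V_h$ such that, for a fixed $\theta\in[0,1)$ and all real numbers $c_j$,
\begin{equation}\label{solver}
\Big\|\sum_{j\in J}c_j(\widehat u_j-\widetilde u_j)\Big\|_a\le\theta\,\Big\|\sum_{j\in J}c_j(\widehat u_j-u_{j,W})\Big\|_a .
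\end{equation}
\item Form $W^+=Y+\spn\{\widetilde u_j:j\in J\}$ and solve the eigenvalue problem on $W^+$.
\end{enumerate}
We write $W^+={\tt AugSubspace}(Y,W,J,V_h)$.
\end{algorithm}

For one index, \eqref{solver} is the solver hypothesis of \cite{DXZZ}. For several indices it is stronger than the same bound for each $j$ separately, but linear solvers satisfy it. Let $I_h:V\to V_h$ be a bounded linear projection, such as that of \cite{ScottZhang}. Apply a fixed number of cycles of a linear iteration, with total error operator $\mathcal E$, to the initial value $I_hu_{j,W}$. Then $\widehat u_j-\widetilde u_j=\mathcal EI_h(\widehat u_j-u_{j,W})$, so \eqref{solver} holds with $\theta=\|\mathcal EI_h\|_a$. The problems \eqref{bvp} are still solved independently of each other.

We measure the error by the distance to the whole augmented subspace. The loss in passing to Ritz functions is then incurred once, at the end, and not in every step. The following lemma is used both here and in Section \ref{mlc}. For $q\ge0$ put
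\begin{equation}\label{gamma}
\gamma=\theta+(1+\theta)q,\qquad K=\frac1{\sqrt{(1-q)^2-\theta^2(1+q)^2}},
\end{equation}
where $K\ge1$ is defined when $\gamma<1$, that is, when $q<(1-\theta)/(1+\theta)$.

\begin{lemma}\label{step}
Let $U$ be an invariant subspace, and suppose that the input of Algorithm \ref{alg1} satisfies
\begin{equation}\label{key}
\|\cQ_YTZu\|_a+\|\cQ_hTZu\|_a\le q\,\delta(U,W)\|u\|_a,\qquad\forall u\in U.
\end{equation}
Then $\delta(U,W^+)\le\gamma\,\delta(U,W)+(1+\theta)\delta(U,V_h)$. If $\gamma<1$ and \eqref{key} holds in each of $L$ consecutive steps leading from $W^{(0)}$ to $W^{(L)}$, then
\[
\delta(U,W^{(L)})\le\gamma^L\delta(U,W^{(0)})+K\delta(U,V_h).
\]
\end{lemma}
\begin{proof}
Put $\delta_h=\delta(U,V_h)$ and
\[
\varepsilon(W)=\sup_{u\in U,\ \|u\|_a=1}\max\big\{\|\cQ_Wu\|_a,\ \|(\cQ_h-\cQ_W)u\|_a\big\},
\]
so that $\delta(U,W)\le\varepsilon(W)\le\delta(U,W)+\delta_h$. Fix $u\in U$ with $\|u\|_a=1$, and let $z=Zu$. Let $x$, $\widehat x$ and $\widetilde x$ be the linear combinations of the $u_{j,W}$, $\widehat u_j$ and $\widetilde u_j$ with the coefficients $c_j=a(u,u_{j,W})$, $j\in J$. By \eqref{PX}, \eqref{Z} and \eqref{bvp},
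\[
x=\cP_W(u-Tz),\qquad\widehat x=\cP_h(u-Tz),\qquad x-\widehat x=(\cQ_h-\cQ_W)(u-Tz).
\]
Since $Y\subset W$, \eqref{solver} and \eqref{key} show that $g=\widehat x-\widetilde x\in V_h$ satisfies
\begin{equation}\label{gbound}
\|g\|_a\le\theta\big(\varepsilon(W)+q\,\delta(U,W)\big).
\end{equation}
Put $y=\cQ_hu$. Then $u=\widetilde x+y+g+\cP_hTz$ with $\widetilde x\in W^+$, and therefore
\begin{equation}\label{two}
\cQ_{W^+}u=\cQ_{W^+}(y+g)+w,\qquad(\cQ_h-\cQ_{W^+})u=\cP_{W^+}y-\cQ_{W^+}g-w,
\end{equation}
where $w=\cQ_{W^+}(Tz-\cQ_hTz)$. Since $Y\subset W^+$, \eqref{key} gives $\|w\|_a\le q\,\delta(U,W)$. The first identity in \eqref{two} and \eqref{gbound} prove the one-step estimate.

The functions $y$ and $g$ are $a$-orthogonal, and so are $\cP_{W^+}y$ and $\cQ_{W^+}g$. Hence both expressions in \eqref{two} have norm at most $(\|y\|_a^2+\|g\|_a^2)^{1/2}+\|w\|_a$. This yields
\[
\varepsilon(W^+)\le\psi(\varepsilon(W)),\qquad\psi(t)=qt+\sqrt{\delta_h^2+\theta^2(1+q)^2t^2}.
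\]
The function $\psi$ is nondecreasing on $[0,\infty)$, has Lipschitz constant $\gamma$, and fixes $K\delta_h$. Since $\varepsilon(W^{(0)})\le K\delta_h+\delta(U,W^{(0)})$, induction gives $\varepsilon(W^{(L)})\le K\delta_h+\gamma^L\delta(U,W^{(0)})$.
\end{proof}

\begin{theorem}\label{main}
Let $\Sigma$ be a compact interval or a point, let $0<\Delta\le\min\Sigma$, and let $U$ be an invariant subspace such that the eigenvalues of $T|_U$ lie in $\Sigma$. Starting from any finite dimensional $W^{(0)}\supset Y$, define $W^{(\ell+1)}={\tt AugSubspace}(Y,W^{(\ell)},J^{(\ell)},V_h)$, where each $J^{(\ell)}$ covers $\Sigma$ with margin $\Delta$. Let $\gamma$ and $K$ be given by \eqref{gamma} with
\begin{equation}\label{q}
q=\frac{\eta_H(\eta_H+\eta_h)}{\Delta}.
\end{equation}
Then
\begin{equation}\label{onestep}
\delta(U,W^{(\ell+1)})\le\gamma\,\delta(U,W^{(\ell)})+(1+\theta)\,\delta(U,V_h).
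\end{equation}
If $\gamma<1$, then for every $L\ge0$,
\begin{equation}\label{Lsteps}
\delta(U,W^{(L)})\le\gamma^L\delta(U,W^{(0)})+K\,\delta(U,V_h).
\end{equation}
The Ritz pairs with indices in $J^{(\ell)}$ satisfy the $L^2$ estimate \eqref{Zbound} and the energy estimate \eqref{extract}, with $W=W^{(\ell)}$ and with $\eta_H$ in place of $\eta_a(W)$.
\end{theorem}
\begin{proof}
Every $W=W^{(\ell)}$ contains $Y\supset V_H$, so $\eta_a(W)\le\eta_a(Y)\le\eta_H$. Lemma \ref{window} gives the last assertion and
\[
\|\cQ_YTZu\|_a+\|\cQ_hTZu\|_a\le(\eta_H+\eta_h)\|Zu\|_b\le q\,\delta(U,W)\|u\|_a .
\]
Thus \eqref{key} holds in every step, and Lemma \ref{step} applies.
\end{proof}

The idea of gaining a second factor $\eta_H$ from the coarse space is due to \cite{DWXZ}.

To compute the eigenspace of $\lambda=\lambda_i$, take $\Sigma=\{\mu_i\}$. If $\eta_h\le\eta_H$, then $\gamma<1$ for every margin with $2\frac{1+\theta}{1-\theta}\eta_H^2<\Delta\le\mu_i$. Such a margin exists as soon as
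\begin{equation}\label{resolution}
\lambda\,\eta_a^2(V_H)<\frac{1-\theta}{2(1+\theta)} .
\end{equation}
The value $\mu_i$ need not be known. By \eqref{weyl}, the Ritz indices with $|\mu_{j,W}-\mu_{i,W}|<\Delta+\eta_H^2$ cover $\{\mu_i\}$ with margin $\Delta$. When there is a sufficient gap, one index is enough.

\begin{corollary}\label{single}
Let $\lambda=\lambda_i$ be simple, and suppose that $\delta_\lambda:=\min_{j\ne i}|\mu_j-\mu_i|>\eta_H^2$. Then Theorem \ref{main} holds for the one-vector method $J^{(\ell)}=\{i\}$, with $U=\spn\{u_i\}$, $\Sigma=\{\mu_i\}$ and $\Delta=\delta_\lambda-\eta_H^2$.
\end{corollary}
\begin{proof}
We have $\delta_\lambda\le\mu_i$, so $\Delta\le\mu_i$, and $\mu_{i,W}>0$ by \eqref{weyl}. The same bound gives $\mu_{j,W}\ge\mu_i+\Delta$ for $j<i$ and $\mu_{j,W}\le\mu_i-\delta_\lambda$ for $j>i$.
\end{proof}

\begin{remark}
Suppose that $\omega<1$ in \eqref{old} and that $\eta_h\le\eta_H$. By \eqref{omega}, $\omega^2\ge24(\lambda/\lambda_1)^2\eta_H^2/\delta_\lambda$. Hence Corollary \ref{single} applies, with $q\le(\lambda_1/\lambda)^2\omega^2/11$. The attainable accuracy improves too. Iterating \eqref{old} leaves a constant of at least $(1+\theta)/(1-\theta)$ in front of $\delta(u,V_h)$, whereas $K\to(1-\theta^2)^{-1/2}$ as $q\to0$.
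\end{remark}

\begin{remark}\label{nested}
If $W^{(0)}\subset V_h$, we may take $V_h$ as the ambient space $V$. Then $\eta_h$ and $\delta(U,V_h)$ vanish, and \eqref{Lsteps} gives convergence to the discrete eigenfunctions. For $\theta=0$ the factor is $\eta_H^2/\Delta$. In \eqref{enhanced}, $\delta_\lambda$ stands for a lower bound on the distance to the other reciprocal Ritz values, which is our $\Delta$. So \eqref{enhanced} is larger than our factor by at least $(\lambda/\lambda_1)(1+\eta_H^2/(\lambda_1\Delta^2))^{1/2}$. On nonnested meshes one can reach this situation by using the coarse space $I_hV_H$. Its approximation constant within $V_h$ is at most $\|I_h\|_a(\eta_H+\eta_h)$, because $\cP_hTf-I_h\cP_{V_H}Tf=I_h(\cQ_{V_H}-\cQ_h)Tf$.
\end{remark}

\section{Multilevel correction method}\label{mlc}
The window in Theorem \ref{main} has a width of order $\eta_H^2$ and may contain many eigenvalues. We now show that most of them can be dealt with on the cheap levels. The window shrinks as the mesh is refined, and each time it shrinks the current functions are added to the base space and are not corrected again. Extra vectors and locking are classical devices \cite{Saad}, and varying block sizes are studied in \cite{LiuMaShao}. The point to be proved is that functions frozen at coarse-level accuracy keep the contraction factor small on all finer levels.

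Fix an index $i$, and write $\lambda=\lambda_i$ and $\mu=\mu_i$. Let $V_{h_0}=V_H$, and let $V_{h_1},\dots,V_{h_n}$ be finite element spaces, not necessarily nested, such that for some $\beta>1$ and $\eta_0>0$,
\begin{equation}\label{meshes}
\eta_a(V_{h_k})\le\eta_k:=\beta^{-k}\eta_0,\qquad k=0,\dots,n.
\end{equation}
For $0<r<\mu$ put
\[
U_r=\spn\{u_j:|\mu_j-\mu|\le r\},\qquad m(r)=\dim U_r,
\]
and define the computable index set
\[
J(W,r)=\{j\le\dim W:\ |\mu_{j,W}-\mu_{i,W}|\le5r/2\}.
\]

\begin{algorithm}[Multilevel correction with shrinking windows]\label{alg2}
Choose radii $r_1\ge\dots\ge r_n>0$ and an integer $L\ge1$.
\begin{enumerate}
\item Set $W_0=Y_1=V_H$ and solve the eigenvalue problem on $V_H$.
\item For $k=1,\dots,n$:
\begin{enumerate}
\item Set $W^{(0)}=W_{k-1}$.
\item For $\ell=0,\dots,L-1$, compute $W^{(\ell+1)}={\tt AugSubspace}\big(Y_k,W^{(\ell)},J(W^{(\ell)},r_k),V_{h_k}\big)$.
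\item Set $W_k=W^{(L)}$. If $k<n$, set $Y_{k+1}=W_k$ when $r_{k+1}<r_k$, and $Y_{k+1}=Y_k$ otherwise.
\end{enumerate}
\item Return $\lambda_{h_n}=\lambda_{i,W_n}$ and $X_n=\spn\{u_{j,W_n}:j\in J(W_n,r_n)\}$.
\end{enumerate}
\end{algorithm}

Theorem \ref{main} is not sufficient here, because $\eta_a(Y_k)$ may stay as large as $\eta_H$ while $r_k\to0$. We need an approximation constant that gives more weight to the spectrum near $\mu$. Define $D_r=\max\{|T-\mu|,r\}$ by the spectral calculus on $L^2(\Omega)$, and put
\[
\chi_p(W,r)=\sup_{e\in W^\perp,\ \|e\|_a\le1}b(D_r^{-p}e,e),\qquad p=1,2.
\]
These numbers do not increase when $W$ is enlarged, and $\chi_p(W,r)\le\eta_a^2(W)/r^p$ by \eqref{weyl}. Taking $e=\cQ_WTf$ in \eqref{dual} and using the Cauchy--Schwarz inequality, we find
\begin{equation}\label{form}
b\big((T-T_W)f,f\big)=\|\cQ_WTf\|_a^2\le\chi_1(W,r)\,\|D_r^{1/2}f\|_b^2,\qquad\forall f\in L^2(\Omega).
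\end{equation}
The first lemma bounds the effect of shrinking the radius.

\begin{lemma}\label{shrink}
If $0<r'\le r\le\mu/4$, then
\[
\chi_p(W,r')\le\chi_p(W,r)+\frac{5\mu}{4}\,\frac{\delta(U_r,W)^2}{(r')^p},\qquad p=1,2.
\]
\end{lemma}
\begin{proof}
Let $E$ be the spectral projection onto $U_r$. It is orthogonal for both $a$ and $b$, and $D_{r'}^{-p}\le D_r^{-p}+(r')^{-p}E$. For $e\in W^\perp$ we have $\|Ee\|_a^2=a(e,\cQ_WEe)$, so $\|Ee\|_a\le\delta(U_r,W)\|e\|_a$. Finally, $b(Ee,e)=\|Ee\|_b^2\le(\mu+r)\|Ee\|_a^2$.
\end{proof}

The second lemma is the weighted counterpart of Lemma \ref{window}. Its part (b) is in the spirit of the cluster robust eigenvalue estimates in \cite{KnyazevOsborn,Ovtchinnikov}.

\begin{lemma}\label{weighted}
Let $0<r\le\mu/4$ and $\chi:=\chi_1(W,r)\le1/14$. Then $\dim W\ge i$. With $X$ and $Z$ defined by $J=J(W,r)$, the following statements hold.
\begin{enumerate}
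\item[\rm(a)] The set $J$ has at most $m(3r)$ elements.
\item[\rm(b)] $0\le1-\lambda/\lambda_{i,W}\le\delta(U_r,W)^2/(1-\chi)$.
\item[\rm(c)] For every invariant subspace $U\subset U_r$ and every $u\in U$,
\[
\|D_r^{1/2}Zu\|_b\le7\sqrt\chi\ \delta(U,W)\|u\|_a .
\]
\item[\rm(d)] For every eigenfunction $u$ of $\lambda$,
\[
\delta(u,X)^2\le\big(1+5\chi+\tfrac32\mu\,\chi_2(W,r)\big)\,\delta(u,W)^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $D=D_r$. Unmarked operator norms are taken in $L^2(\Omega)$.

(a) By \eqref{form}, $T_W\ge\phi(T)$ for the increasing function $\phi(t)=t-\chi\max\{|t-\mu|,r\}$. Testing on $\spn\{u_1,\dots,u_j\}$ gives $\phi(\mu_j)\le\mu_{j,W}\le\mu_j$. In particular $\mu-r/14\le\mu_{i,W}\le\mu$, so $\dim W\ge i$ and
\begin{equation}\label{location}
-3r\le\mu_{j,W}-\mu\le\tfrac52r\quad(j\in J),\qquad|\mu_{j,W}-\mu|\ge2r\quad(j\notin J).
\end{equation}
The second bound includes the eigenvalue $0$ of $T_W$, since $\mu\ge4r$. As $\phi(\mu+3r)>\mu+5r/2$, every $j\in J$ satisfies $|\mu_j-\mu|\le3r$.

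(b) The lower bound is in \eqref{weyl}. Put $\kappa=\delta(U_r,W)^2/(1-\chi)$; we may assume that $\kappa<1$. Split $f\in\spn\{u_1,\dots,u_i\}$ as $f_1+f_2$, where $f_1$ collects the components with $\mu_j\le\mu+r$. By the definition of $\delta(U_r,W)$ and by \eqref{form},
\[
\|\cQ_WTf_1\|_a^2\le(1-\chi)\kappa\,b(Tf_1,f_1),\qquad\|\cQ_WTf_2\|_a^2\le\chi\,b((T-\mu)f_2,f_2).
\]
The triangle and Cauchy--Schwarz inequalities give $\|\cQ_WTf\|_a^2\le\kappa\,b(Tf_1,f_1)+b((T-\mu)f_2,f_2)$. By \eqref{dual},
\[
b(T_Wf,f)\ge(1-\kappa)\,b(Tf_1,f_1)+\mu\|f_2\|_b^2\ge(1-\kappa)\mu\|f\|_b^2 .
\]
Hence $\mu_{i,W}\ge(1-\kappa)\mu$.

(c) Put $A=T_W-\mu$. Let $A^\dagger$ be zero on $X$ and the inverse of $A$ on the range of $I-\pi$. Since $A$ and $D$ need not commute, we compare $A^\dagger$ with a resolvent in the complexified space. We have
\[
D^{-1/2}(A-\ii r)D^{-1/2}=D^{-1}(T-\mu-\ii r)-D^{-1/2}(T-T_W)D^{-1/2}.
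\]
The first term on the right has an inverse of norm at most $1$. The second has norm at most $\chi$ by \eqref{form}. Therefore
\[
\|D^{1/2}(A-\ii r)^{-1}D^{1/2}\|\le\frac1{1-\chi}\le\frac{14}{13}.
\]
Write $(A-\ii r)^{-1}=F+\ii G$, with the self-adjoint operators $F=A(A^2+r^2)^{-1}$ and $G=r(A^2+r^2)^{-1}$. Then $D^{1/2}FD^{1/2}$ and $D^{1/2}GD^{1/2}$ also have norm at most $14/13$.

The operators $A^\dagger$, $F$ and $G$ are diagonal in a common eigenbasis of $A$. On an eigenvector with eigenvalue $t$, the difference $A^\dagger-F$ acts as $-(t/r)G$ if the vector is in $X$, and as $(r/t)G$ otherwise. By \eqref{location}, $|t|\le3r$ in the first case. In the second case $|t|\ge2r$, so that $t^{-2}\le\frac54(t^2+r^2)^{-1}$. Consequently
\[
\pm(A^\dagger-F)\le3G,\qquad\pm(A^\dagger)^{\nu+1}\le\tfrac52(2r)^{-\nu}G\quad(\nu\ge1).
\]
Multiplying on both sides by $D^{1/2}$, we obtain
\begin{equation}\label{powers}
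\|D^{1/2}A^\dagger D^{1/2}\|\le4\cdot\frac{14}{13},\qquad\|D^{1/2}(A^\dagger)^{\nu+1}D^{1/2}\|\le\frac52\cdot\frac{14}{13}\,(2r)^{-\nu}\quad(\nu\ge1).
\end{equation}
Equation \eqref{sylv} says that $Z=A^\dagger Z(M-\mu)-A^\dagger\cQ_W$ on $U$. Since $\|A^\dagger\|\le1/(2r)$ and $\|M-\mu\|_a\le r$,
\[
Z=-\sum_{\nu\ge0}(A^\dagger)^{\nu+1}\cQ_W(M-\mu)^\nu .
\]
By the definition of $\chi$, $\|D^{-1/2}\cQ_W(M-\mu)^\nu u\|_b\le\sqrt\chi\,\delta(U,W)\,r^\nu\|u\|_a$. Summing with \eqref{powers} gives (c), because $\frac{14}{13}(4+\frac52)=7$.

(d) Put $e=\cQ_Wu$. Now $z=Zu=-A^\dagger e$, and \eqref{pyth} becomes
\[
\delta(u,X)^2=\|e\|_a^2+b(A^\dagger e,e)+\mu\|z\|_b^2 .
\]
By \eqref{powers}, the middle term is at most $5\chi\|e\|_a^2$. For the last term put $v=(A-\ii r)^{-1}e$, so that $\|z\|_b^2\le\frac54\|v\|_b^2$. The function
\[
e_1:=(T-\mu-\ii r)v=e+\cQ_WTv
\]
belongs to the complexification of $W^\perp$. By \eqref{form},
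\[
\|\cQ_WTv\|_a\le\sqrt\chi\,\|D^{1/2}v\|_b\le\sqrt\chi\,\|D^{-1/2}e_1\|_b\le\chi\|e_1\|_a .
\]
Thus $\|e_1\|_a\le\frac{14}{13}\|e\|_a$. Also $\|v\|_b^2\le\|D^{-1}e_1\|_b^2\le\chi_2(W,r)\|e_1\|_a^2$. Since $\frac54(\frac{14}{13})^2<\frac32$, (d) follows.
\end{proof}

From now on $q$ is a prescribed number with $0<q<(1-\theta)/(1+\theta)$, and $\gamma$ and $K$ are given by \eqref{gamma}. These three constants do not depend on the eigenvalue problem.

\begin{theorem}\label{multi}
Assume \eqref{solver}, \eqref{meshes} and $\beta\gamma^L\le1/2$. Let the radii satisfy
\begin{equation}\label{admissible}
r_1\le\frac\mu4,\qquad\sum_{k=1}^n\frac{\eta_{k-1}^2}{r_k}\le\frac{q}{100K^2}.
\end{equation}
Then Algorithm \ref{alg2} is well defined, each step on level $k$ solves at most $m(3r_k)$ linear problems, and $\dim X_n\le m(3r_n)$. For every eigenfunction $u$ of $\lambda$,
\begin{align}
0\le\frac{\lambda_{h_n}-\lambda}{\lambda_{h_n}}&\le6K^2\lambda\,\eta_n^2,\label{eigenvalue}\\
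\delta(u,W_n)&\le K\sum_{k=0}^n\gamma^{L(n-k)}\delta(u,V_{h_k}).\label{space}
\end{align}
If in addition
\begin{equation}\label{second}
\mu\sum_{k=1}^n\frac{\eta_{k-1}^2}{r_k^2}\le\frac q{20K^2},
\end{equation}
then $\delta(u,X_n)\le\sqrt{1+q}\ \delta(u,W_n)$.
\end{theorem}
\begin{proof}
We prove by induction that at the start of level $k$,
\begin{align}
\chi_p(Y_k,r_k)&\le7K^2\sum_{j=1}^k\frac{\eta_{j-1}^2}{r_j^p},\qquad p=1,2,\label{ind1}\\
\delta(U,W_{k-1})&\le K\sum_{j=0}^{k-1}\gamma^{L(k-1-j)}\delta(U,V_{h_j})\qquad\text{for all invariant }U\subset U_{r_k}.\label{ind2}
\end{align}
Both hold for $k=1$, since $Y_1=W_0=V_H$ and $K\ge1$.

Suppose that they hold for $k$. By \eqref{admissible},
\[
\chi_1(Y_k,r_k)\le\frac{7q}{100}\le\frac q{14},\qquad\chi_1(V_{h_k},r_k)\le\frac{\eta_k^2}{r_k}\le\frac q{14}.
\]
Every space $W=W^{(\ell)}$ on level $k$ contains $Y_k$, so $\chi_1(W,r_k)\le q/14$ and Lemma \ref{weighted} applies to it. Part (a) bounds the number of linear problems. For $u$ in an invariant subspace $U\subset U_{r_k}$, \eqref{form} and part (c) give
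\[
\|\cQ_{Y_k}TZu\|_a+\|\cQ_{h_k}TZu\|_a\le2\sqrt{q/14}\ \|D_{r_k}^{1/2}Zu\|_b\le q\,\delta(U,W)\|u\|_a .
\]
This is \eqref{key}. Lemma \ref{step} and \eqref{ind2} now yield
\begin{equation}\label{levelk}
\delta(U,W_k)\le K\sum_{j=0}^k\gamma^{L(k-j)}\delta(U,V_{h_j}).
\end{equation}
Since $U_{r_{k+1}}\subset U_{r_k}$, this proves \eqref{ind2} for $k+1$.

For $u\in U_{r_k}$ we have $u=T(M^{-1}u)$ and $\|M^{-1}u\|_b^2\le\|u\|_a^2/(\mu-r_k)$. Hence $\delta(U_{r_k},V_{h_j})^2\le\frac43\lambda\eta_j^2$. Also $\sum_{j\le k}\gamma^{L(k-j)}\eta_j\le2\eta_k$, because $\beta\gamma^L\le1/2$. So \eqref{levelk} implies
\begin{equation}\label{wholewindow}
\delta(U_{r_k},W_k)^2\le\tfrac{16}3K^2\lambda\,\eta_k^2 .
\end{equation}
If $r_{k+1}=r_k$, then $Y_{k+1}=Y_k$ and \eqref{ind1} persists. Otherwise $Y_{k+1}=W_k\supset Y_k$, and Lemma \ref{shrink} with \eqref{wholewindow} gives
\[
\chi_p(Y_{k+1},r_{k+1})\le\chi_p(Y_k,r_k)+\frac{20}3K^2\frac{\eta_k^2}{r_{k+1}^p}.
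\]
This completes the induction.

Estimate \eqref{space} is \eqref{levelk} for $k=n$ and $U=\spn\{u\}$. Estimate \eqref{eigenvalue} follows from Lemma \ref{weighted}(b) and \eqref{wholewindow}, as $\frac{14}{13}\cdot\frac{16}3<6$. Under \eqref{second}, \eqref{ind1} gives
\[
5\chi_1(W_n,r_n)+\tfrac32\mu\,\chi_2(W_n,r_n)\le\tfrac7{20}q+\tfrac{21}{40}q\le q,
\]
and Lemma \ref{weighted}(d) proves the last assertion.
\end{proof}

\begin{corollary}\label{radii}
Assume \eqref{solver}, \eqref{meshes}, $\beta\gamma^L\le1/2$ and
\begin{equation}\label{coarse}
\lambda\,\eta_0^2\le\frac1{5c_*},\qquad c_*=\frac{200K^2\beta}{q(\beta-1)} .
\end{equation}
Put $\rho_k=c_*\beta^{\min\{k-1,\,n-k\}}\eta_{k-1}^2$.
\begin{enumerate}
\item[\rm(a)] For $r_k=\rho_k$, the estimates \eqref{eigenvalue} and \eqref{space} hold, and each step on the finest mesh solves at most $m(3c_*\beta^2\eta_n^2)$ linear problems.
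\item[\rm(b)] For $r_k=\frac12\sqrt{\mu_{i,V_H}\rho_k}$, these estimates hold as well, and each step on the finest mesh solves at most $m(\frac32\beta\sqrt{c_*\mu}\,\eta_n)$ linear problems. The same number bounds $\dim X_n$. If an eigenfunction $u$ of $\lambda$ satisfies $\delta(u,V_{h_k})\le C_0\beta^{n-k}\delta(u,V_{h_n})$ for $0\le k<n$, then
\begin{equation}\label{quasi}
\delta(u,X_n)\le\sqrt{1+q}\ K\,(1+2C_0\beta\gamma^L)\,\delta(u,V_{h_n}).
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
The sequence $\rho_k$ decreases, and
\begin{equation}\label{rho}
\rho_1=c_*\eta_0^2\le\frac\mu5,\qquad\sum_{k=1}^n\frac{\eta_{k-1}^2}{\rho_k}\le\frac{2\beta}{c_*(\beta-1)}=\frac q{100K^2}.
\end{equation}
Since $\rho_n=c_*\beta^2\eta_n^2$, this proves (a). By \eqref{weyl} and \eqref{coarse}, $\frac45\mu\le\mu_{i,V_H}\le\mu$. Hence $\rho_k\le\mu_{i,V_H}/4$, and the radii in (b) satisfy $\rho_k\le r_k\le\mu/4$ and $\mu/r_k^2\le5/\rho_k$. Thus \eqref{rho} implies \eqref{admissible} and \eqref{second}. Summing the geometric series in \eqref{space} gives \eqref{quasi}.
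\end{proof}

By \eqref{weyl}, $\eta_n^2$ is the a priori bound for the error of the reciprocal eigenvalues in $V_{h_n}$. So in (a), only eigenvalues within a fixed multiple of this bound cause linear solves on the finest mesh. In (b), the finest level uses a single function, and $X_n$ is spanned by the $i$-th Ritz function, whenever $\lambda$ is simple and $\delta_\lambda>\frac32\beta\sqrt{c_*\mu}\,\eta_n$. A gap of this order is also what \eqref{extract} needs to give a bounded constant for the finite element eigenfunction in $V_{h_n}$ itself.

It remains to estimate the work, including that caused by the frozen functions. Write $N_{h_k}=\dim V_{h_k}$ and $m_k=m(3r_k)$, and let $s$ be the number of distinct radii.

\begin{theorem}\label{work}
Assume the hypotheses of Theorem \ref{multi}, without \eqref{second}, and let $N_{h_k}\approx\beta^{dk}N_H$. Suppose that one approximate solve on level $k$ costs $\mathcal O(N_{h_k})$, and so does one product with a stiffness, mass or transfer matrix between level $k$ and a level $j\le k$. Let $M_H$ bound the cost of an eigenvalue problem of order at most $N_H+sm_1$. Then the work of Algorithm \ref{alg2} is
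\begin{equation}\label{work1}
\mathcal O\Big(L\sum_{k=1}^nm_k\Big(sN_{h_k}+\sum_{j=1}^km_jN_{h_j}\Big)+LnM_H\Big).
\end{equation}
Under \eqref{coarse}, there is a choice of at most two distinct radii which satisfies \eqref{admissible} and \eqref{second}, with $r_1$ independent of $n$ and $r_n\le\beta^{-n/2}r_1$. For this choice the work is
\begin{equation}\label{work2}
\mathcal O\Big(L\,m_n^2N_{h_n}+Ln\big(m_1^2\sqrt{N_HN_{h_n}}+M_H\big)\Big).
\end{equation}
The hidden constants depend only on $\beta$, $d$ and the constants in the cost assumptions.
\end{theorem}
\begin{proof}
Every trial space on level $k$ is spanned by $V_H$ and by at most $m_j$ functions from each of at most $s$ levels $j\le k$. For one Ritz function, forming its parts on these levels costs $\mathcal O(\sum_{j\le k}m_jN_{h_j})$. Forming the right-hand side and the initial value on level $k$ then costs $\mathcal O(sN_{h_k})$. The inner products of one new function with all spanning functions cost the same. Summing over the functions, steps and levels gives \eqref{work1}.

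Put $k_*=\lceil n/2\rceil$, and redefine $\rho_k=c_*\eta_0^2$ for $k\le k_*$ and $\rho_k=c_*\eta_{k_*}^2$ for $k>k_*$. This sequence satisfies \eqref{rho}. As in Corollary \ref{radii}, the radii $r_k=\frac12\sqrt{\mu_{i,V_H}\rho_k}$ satisfy \eqref{admissible} and \eqref{second}. Now $s\le2$, $m_k=m_1$ for $k\le k_*$, $m_k=m_n$ for $k>k_*$, and $N_{h_{k_*}}=\mathcal O(\sqrt{N_HN_{h_n}})$. Inserting this into \eqref{work1} gives \eqref{work2}.
\end{proof}

For a fixed problem, $m_n$ equals the multiplicity of $\lambda$ once $n$ is large, and the second term in \eqref{work2} is $o(N_{h_n})$. For a simple eigenvalue we thus recover the leading term $\mathcal O(LN_{h_n})$ of \cite[Theorem 4.2]{DXZZ}, with a coarse space subject only to \eqref{coarse}.

\section{Examples}\label{examples}
The three examples of this section are analytical and show the limits of the preceding results. We work in the setting of Remark \ref{nested}: the space $V=V_h$ is finite dimensional, $Y=V_H\subset V$, and $\eta_h=0$. For a Ritz function $x$ with exact correction $\widehat x$, the solver returns $\widetilde x=x-B(x-\widehat x)$. Here $B$ is $a$-symmetric and $\|I-B\|_a\le\theta$, so that \eqref{solver} holds.

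We first linearize the one-vector method. Let $\lambda=\lambda_i$ be simple and not a Ritz value of $V_H$, and put $u=u_i$. Then the form $c=a-\lambda b$ is nondegenerate on $V_H$, and $u\notin V_H$. Let $\cN=(V_H+\spn\{u\})^\perp$. For $w\in\cN$, define $Rw\in V_H$ by $c(w+Rw,v_H)=0$ for all $v_H\in V_H$, and put
\[
Sw=(I-\lambda T)(w+Rw),\qquad W(w)=V_H+\spn\{u+w\}.
\]

\begin{lemma}\label{linearization}
The operator $S$ maps $\cN$ into itself, is $a$-symmetric, and has exactly $(i-1)-\#\{j:\lambda_{j,V_H}<\lambda\}$ negative eigenvalues. For small $w$, the space $W(w)$ has exactly one Ritz value near $\lambda$. The step that corrects only this Ritz pair maps $W(w)$ to $W(w^+)$, where $w^+$ depends smoothly on $w$ and
\begin{equation}\label{jacobian}
w^+=(I-\cP_{\cN}BS)w+\mathcal O(\|w\|_a^2).
\end{equation}
Moreover, $\delta(u,W(w))=\|w\|_a+\mathcal O(\|w\|_a^2)$.
\end{lemma}
\begin{proof}
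The quantity $a(Sw,v)=c(w+Rw,v)$ vanishes for $v\in V_H$ and for $v=u$, so $Sw\in\cN$. For $w'\in\cN$ we have $a(Sw,w')=c(w+Rw,w'+Rw')$. The decomposition $V=\spn\{u\}\oplus V_H\oplus(I+R)\cN$ is $c$-orthogonal, and $c$ has negative index $i-1$ on $V$. Sylvester's law of inertia gives the count.

The kernel of $c$ on $W(0)$ is $\spn\{u\}$, so $\lambda$ is a simple Ritz value of $W(0)$. The corresponding Ritz pair of $W(w)$ therefore depends smoothly on $w$. We scale its function as $x=u+w+v(w)$, with $v(w)\in V_H$ and $v(0)=0$. Its value is $\lambda+\mathcal O(\|w\|_a^2)$, since the Rayleigh quotient is stationary at $u$. Testing the Ritz equation on $V_H$ gives $v(w)=Rw+\mathcal O(\|w\|_a^2)$. Hence $x-\widehat x=Sw+\mathcal O(\|w\|_a^2)$ and
\[
\widetilde x=u+w+Rw-BSw+\mathcal O(\|w\|_a^2).
\]
In $V=\spn\{u\}\oplus V_H\oplus\cN$, the coefficient of $u$ in $\widetilde x$ is $1+\mathcal O(\|w\|_a)$. Dividing by it gives \eqref{jacobian}. Finally, $\cQ_{W(w)}u=-\cQ_{W(w)}w$ and $\cQ_{W(w)}=\cP_{\cN}+\mathcal O(\|w\|_a)$.
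\end{proof}

When the augmenting function is close to $u$, the Ritz function used in Lemma \ref{linearization} is the one with the largest component along it. It is therefore the function selected in \cite{DXZZ}.

\subsubsection*{Example 1: the factor $\gamma$ is sharp}
Take $0<\eta^2<\delta_\lambda<\mu$ and $0<\tau<\min\{\eta^2,\mu-\delta_\lambda\}$. Let $V=\mathbb R^4$, let $a$ be the Euclidean inner product, and let $T=\operatorname{diag}(\mu+\delta_\lambda,\mu,\tau,\tau)$. The target is $u=e_2$, with $\lambda=1/\mu$. Choose orthonormal bases $v_1,w_1$ of $\spn\{e_1,e_3\}$ and $v_2,w_2$ of $\spn\{e_2,e_4\}$ such that $b(w_1,w_1)=b(w_2,w_2)=\eta^2$, and let $V_H=\spn\{v_1,v_2\}$.

Then $\eta_H=\eta$, and the reciprocal coarse eigenvalues are $\mu+\delta_\lambda+\tau-\eta^2>\mu$ and $\mu+\tau-\eta^2<\mu$. Corollary \ref{single} applies with $J=\{2\}$ and $q=\eta^2/(\delta_\lambda-\eta^2)$, and every $q>0$ arises in this way. We have $\cN=\spn\{w_1\}$, and $S$ is the scalar Schur complement of $c$ on $\spn\{v_1,w_1\}$:
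\[
S=\frac{\big(1-\lambda(\mu+\delta_\lambda)\big)(1-\lambda\tau)}{c(v_1,v_1)}=\frac{\delta_\lambda(1-\lambda\tau)}{\delta_\lambda-\eta^2+\tau}\longrightarrow1+q\qquad(\tau\to0).
\]
Take $B=(1+\theta)I$. By Lemma \ref{linearization},
\[
\lim_{\tau\to0}\ \lim_{w\to0}\frac{\delta(u,W(w^+))}{\delta(u,W(w))}=(1+\theta)(1+q)-1=\gamma .
\]
Thus no smaller function of $\theta$ and $q$ can replace $\gamma$ in Theorem \ref{main}, even as an asymptotic rate. When $\eta_h=0$, Corollary \ref{single} guarantees convergence for $2\eta_H^2<(1-\theta)\delta_\lambda$. If $\eta^2<\delta_\lambda$ and $2\eta^2>(1-\theta)\delta_\lambda$, the eigenfunction of this example is repelling for small $\tau$. So this threshold is exact.

\subsubsection*{Example 2: one vector is not enough}
Consider any problem in the setting of Lemma \ref{linearization} with $\lambda_{i-1,V_H}>\lambda_i$. Then $S$ has a negative eigenvalue. Since $\cP_{\cN}B$ is symmetric and positive definite on $\cN$, the product $\cP_{\cN}BS$ has one too. The Jacobian in \eqref{jacobian} therefore has an eigenvalue greater than one. The exact eigenpair is an unstable fixed point for every solver $B$ as above, including the exact solver.

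This happens already for $-u''=\lambda u$ on $(0,1)$ with linear elements on nested uniform meshes. There $\eta_H\le H/\pi$ and
\[
\lambda_{j,V_H}=\frac6{H^2}\,\frac{1-\cos j\pi H}{2+\cos j\pi H}=(j\pi)^2\Big(1+\frac{(j\pi H)^2}{12}+\mathcal O\big((jH)^4\big)\Big).
\]
Let $i\to\infty$ with $iH\to0$ and $i^3H^2\to\infty$. Eventually $\lambda_{i-1,V_H}>(i\pi)^2$. The $i$-th eigenvalue on $V_h$ is simple and decreases strictly to $(i\pi)^2$ as $h\to0$. For small $h$ it is therefore below $\lambda_{i-1,V_H}$ and is not a coarse eigenvalue. So the one-vector method is unstable although $\lambda\eta_H^2\to0$, while the method with a window converges by Theorem \ref{main}.

\subsubsection*{Example 3: a resolution condition is necessary}
For $\theta=0$ and $\eta_h=0$, Theorem \ref{main} with $\Sigma=\{\mu_i\}$ and $\Delta=\mu_i$ gives convergence whenever $\lambda_i\eta_H^2<1$. Now let $W^{(0)}=V_H=\spn\{u_1,\dots,u_{i-1}\}$, for which $\lambda_i\eta_H^2=1$. Whatever index sets are chosen, $W^{(\ell)}=V_H$ and $\delta(u_i,W^{(\ell)})=1$ for all $\ell$. Hence the constant $1$ in this condition cannot be increased.

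\section{Conclusions}\label{concl}
When all Ritz pairs in a window are corrected by a solver satisfying \eqref{solver}, the nonnested augmented subspace method converges, down to the discretization error, under a bound on $\lambda\eta_a^2(V_H)$ that involves no eigenvalue gap. The contraction factor is sharp among symmetric eigenvalue problems, and no such result holds for the one-vector method. With shrinking windows, the number of linear problems on the finest mesh is governed by the resolution of that mesh and no longer by that of the coarse one.

The constants in Section \ref{mlc} are explicit but have not been optimized, and we have not tested the algorithms numerically. Quadrature errors at the interfaces and nonlinear eigenvalue problems are not covered by the analysis.

\end{document}
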